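# On the Degree of Polynomial Surrogates for the Metric Balanced Minimum Evolution Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Balanced Minimum Evolution Problem* minimizes $\sum d_{ij}2^{-\tau_{ij}}$ over cubic trees with $n$ leaves. It has been proposed to replace the exponential by a polynomial. We determine how much tree length this loses on metric instances. For every $a>0$ such that $1/(2a)$ is not an integer, the best worst-case ratio attainable by solving exactly a surrogate of degree at most $n^a$ tends to $\lceil 1/(2a)\rceil$ as $n\to\infty$. The lower bound needs no complexity assumption, and it holds even if the polynomial is chosen after seeing the instance. We also show that, for $20\log_2 n\le\Delta<n$, degree $\Theta(\sqrt{\Delta\log n})$ is necessary and sufficient for one polynomial to recover all cubic trees of diameter at most $\Delta$ from their path-length matrices.

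**KEYWORDS**

network design, balanced minimum evolution, cubic trees, polynomial approximation, low-diameter trees.

## 1 | INTRODUCTION

The *Balanced Minimum Evolution Problem (BMEP)* is a degree-constrained network design problem used to estimate phylogenies from distances [1,2,3]. Its input is a set of *taxa* $\Gamma=\{1,\dots,n\}$ and a symmetric nonnegative matrix $d=\{d_{ij}\}$ with zero diagonal. A feasible solution is a *cubic tree* on $\Gamma$, that is, a tree with leaf-set $\Gamma$ whose other vertices have degree 3. If $\tau^T_{ij}$ is the number of edges between $i$ and $j$ in $T$, the goal is to minimize the *length*

$$L_d(T):=\sum_{i,j\in\Gamma}d_{ij}\,2^{-\tau^T_{ij}}.$$

We denote the minimum by $\mathrm{OPT}(d)$. The problem is $\mathcal{NP}$-hard even when $d$ is a metric [4], and exact formulations remain under active study [5,6,7].

The coefficients $2^{-\tau}$ can be exponentially small in $n$, which causes numerical difficulties. Catanzaro, Joret, Pierre, and Pisanu [8] describe two remedies under investigation. One replaces the exponential by a polynomial, in the hope of retaining the hierarchical structure of the solution. The other lowers the diameter of the tree by allowing larger vertex degrees. They show that a range of problems arising in this way remain $\mathcal{NP}$-hard (see Table 1).

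**TABLE 1** Known results for objectives of the form $\sum d_{ij}f(\tau_{ij})$.

| Objective | Result | Reference |
|---|---|---|
| Minimize, $f=2^{-\tau}$ | Recovers the tree from a tree metric | [2] |
| Minimize, $f=2^{-\tau}$ | $\mathcal{NP}$-hard; 2-approximable on metrics | [4] |
| Minimize or maximize, $f=\tau^\alpha$, $\alpha\ge1$ | $\mathcal{NP}$-hard | [8] |

Since the BMEP is itself $\mathcal{NP}$-hard, hardness alone does not rule out a reformulation. What decides its usefulness is whether its optimal solutions are good phylogenies.

**Contributions.**
We answer this question for the following family of problems. It includes the maximization variants, since $p$ may be replaced by $-p$.

**Problem 1** (The $p$-BMEP)**.** Given a real polynomial $p$ and a matrix $d$, find a cubic tree $T$ on $\Gamma$ that minimizes $F_{p,d}(T):=\sum_{i,j\in\Gamma}d_{ij}\,p(\tau^T_{ij})$.

The *ratio* of $p$ is the supremum of $L_d(T)/\mathrm{OPT}(d)$ over all nonzero metrics $d$ on $n$ taxa and all optimal solutions $T$ to the $p$-BMEP. Let $R_n(q)$ be the infimum of the ratios of the polynomials of degree at most $q$. This quantity measures the loss caused by the reformulation alone, regardless of computing time. Our main result is that

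$$\lim_{n\to\infty}R_n(n^a)=\left\lceil\frac1{2a}\right\rceil\qquad\text{for all }a>0\text{ such that }\frac1{2a}\notin\mathbb Z. \tag{1}$$

Thus the ratio moves in integer steps. Degree $n^{0.51}$ loses nothing asymptotically, whereas degrees $n^{0.49}$ and $n^{0.26}$ both lose a factor 2. No family of polynomials of degree $n^{o(1)}$ has a bounded ratio.

Sections 3 and 4 prove the upper and lower bounds in (1), and locate each step to within a factor $O(\log n)$ in the degree. Section 5 determines the degree needed to recover a tree from noise-free data. Section 6 treats inexact solvers and larger vertex degrees. Table 2 summarizes the results.

**TABLE 2** Results proved in this article, for large $n$ and fixed $r\in\mathbb Z^+$ and $\varepsilon>0$.

| Setting | Result | Reference |
|---|---|---|
| Metrics, degree $O(n^{1/(2r)}\sqrt{\log n})$ | Ratio $r+o(1)$ is attainable | Theorem 1 |
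| Metrics, degree at most $c_{r,\varepsilon}\,n^{1/(2r)}/\sqrt{\log n}$ | Ratio at least $r+1-\varepsilon$ | Theorem 2 |
| Recovery of all trees of diameter at most $\Delta$, for $20\log n\le\Delta<n$ | Degree $\Theta(\sqrt{\Delta\log n})$ | Theorem 3 |
| Metrics, fixed solver tolerance, degree $\log^2n\le q\le n$ | Best ratio $\Theta(\log n/\log q)$ | Theorem 4 |
| Metrics, any vertex degrees, diameter bound $\log^2n\le\Delta\le n$ | Worst-case loss $\Theta(\log n/\log\Delta)$ | Theorem 5 |

Several ingredients come from earlier work. The degree needed to approximate an exponential uniformly is known [9,10]. This gives the case $r=1$ of Theorem 1 almost directly. It gives no lower bound on $R_n(q)$, because a polynomial need not resemble $2^{-\tau}$ to have good minimizers. Dinitz, Elkin, and Solomon [11] determined, up to constant factors, the trade-off between the depth and the weight of spanning trees. Propositions 3, 5, and 6 are versions of that trade-off with the exact leading constant that (1) requires. Proposition 2 combines the shifting technique of Borchers and Du [12] with the averaging over lifted labelings of Wang and Gusfield [13]. The last step of Section 5 follows Buhrman et al. [14].

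The main new argument is in Section 4. It shows that, on a suitable metric, no tree of large diameter and small length is optimal for any nonconstant polynomial of low degree.

## 2 | NOTATION AND DEFINITIONS

Logarithms are in base 2, and sums over $i,j\in\Gamma$ run over ordered pairs of distinct taxa. A *metric* may vanish on distinct taxa. We omit the subscript $d$ when it is clear. The diameter of a tree $T$, counted in edges, is $\Delta(T)$. A single vertex and a single edge are regarded as cubic trees.

For a nonempty set $X\subseteq\Gamma$, the *restriction* $T|X$ is the smallest subtree containing $X$, with its vertices of degree 2 suppressed. If two cubic trees share exactly one taxon $x$, we *glue* them by identifying their two leaves $x$ and attaching a new leaf $x$ to the resulting vertex. Gluing a one-vertex tree has no effect.

In a rooted binary tree, let $\mu_v$ be the distribution of the leaf reached from $v$ by repeatedly moving to a uniformly random child. Set $\bar d(v,w):=\sum_i\sum_j\mu_v(i)\mu_w(j)d_{ij}$. If $d$ is a metric, then $\bar d$ satisfies the triangle inequality.

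We *root* a cubic tree by subdividing an edge with a new vertex $o$. For a vertex $v$ with children $v',v''$, set $c_v:=\bar d(v',v'')$. Grouping the pairs of taxa by their lowest common ancestor gives

$$L(T)=c_o+\frac12\sum_{v\ne o}c_v, \tag{2}$$

where the sum runs over non-leaf vertices. We also use Kraft's equality $\sum_{i,j}2^{-\tau_{ij}}=n/2$.

**Proposition 1.** *Let $d$ be a metric. Restriction does not increase length, and a glued tree has length at most the sum of the lengths of its two parts. Consequently,*

$$\max_{i,j}d_{ij}\le \mathrm{OPT}(d)\le\sum_{i=1}^{n-1}d_{i,i+1}.$$

*Proof.* Let $x$ be a leaf of a tree $T$ with at least three leaves, and let $v,w$ be the other two neighbors of its neighbor. Root the corresponding branches at $v$ and $w$. Let $\lambda$ be the total contribution to $L(T)$ of the pairs lying within one branch. Then

$$L(T)=\lambda+\tfrac12\big(\bar d(v,x)+\bar d(w,x)+\bar d(v,w)\big).$$

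By the triangle inequality, this is at least $\lambda+\bar d(v,w)$, the length after deleting $x$. It is also at most $\lambda+\bar d(v,x)+\bar d(w,x)$, the total length of the two trees whose gluing at $x$ is $T$. The bounds on $\mathrm{OPT}(d)$ follow by restricting to two taxa and by gluing the edges $\{i,i+1\}$. □

We use the following published results. Throughout, $g$ is a real polynomial of degree at most $q$.

- **(A)** [9] For $b>0$ and $0<\zeta\le1/2$, some polynomial of degree $O(\sqrt{\max\{b,\log(1/\zeta)\}\log(1/\zeta)})$ is within $\zeta$ of $e^{-x}$ on $[0,b]$.
- **(B)** (Markov and Chebyshev; see [15].) If $|g|\le1$ on an interval of length $N$, then $|g'|\le2q^2/N$ on that interval. Moreover, $|g|\le\exp(2q\sqrt{x/N})$ at distance at most $x$ from it.
- **(C)** (Coppersmith and Rivlin [16].) If $q\le N$ and $|g|\le1$ at $N+1$ consecutive integers, then $|g|\le\exp(O(1+q^2/N))$ on the interval they span.
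- **(D)** (Erdős [17].) Let $\xi_1,\dots,\xi_W$ be independent and uniform on $\{1,2\}$, and let $|a_t|\ge\gamma>0$ for all $t$. Then $\sum a_t\xi_t$ lies in any given half-open interval of length $\gamma$ with probability at most $W^{-1/2}$.
- **(E)** (Finner [18].) Suppose each event $\mathcal E_t$ is determined by a subset of a family of independent random variables, and each variable lies in at most two of these subsets. Then $\Pr(\bigcap_t\mathcal E_t)\le\prod_t\Pr(\mathcal E_t)^{1/2}$.

## 3 | ON THE EXISTENCE OF GOOD SURROGATES

In this section, we establish the following result.

**Theorem 1.** *Let $n\ge3$, $r\ge1$, and $\sigma\ge3$ be integers with $n\le\sigma^r$. There is a polynomial $p$ of degree $O(\sqrt{r\sigma\log n})$, satisfying $p(x)\ge2^{-x}$ for all $x\ge0$, such that for every metric $d$ on $n$ taxa, every optimal solution $T$ to the $p$-BMEP satisfies*

$$L_d(T)\le F_{p,d}(T)\le\Big(r+\frac r\sigma+\frac1n\Big)\mathrm{OPT}(d).$$

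We first show that some tree of small diameter has length at most about $r\cdot\mathrm{OPT}(d)$. We then approximate the exponential only up to that diameter.

A *lifting* of a rooted tree is a map $z$ from its vertices to $\Gamma$ that fixes each leaf and gives every other vertex the label of one of its children.

Let $C$ be a set of non-leaf vertices containing $o$. Cutting at $C$ splits the rooted tree into edge-disjoint binary trees, called *blocks*, one with top vertex $v$ for each $v\in C$. The bottom vertices of a block are taxa or vertices of $C$. We denote by $Y_v$ the set of labels of the bottom vertices of the block of $v$. Note that $z(v)\in Y_v$.

**Proposition 2.** *For every cubic tree $T$ with $n\ge2$ leaves and every integer $s\ge1$, there are a set $C$ and a lifting $z$ such that all blocks have height at most $s$, and*

$$|C|\le1+\frac{2n}s,\qquad\sum_{v\in C}L(T|Y_v)\le\Big(1+\frac2s\Big)L(T).$$

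*Proof.* Partition the non-leaf vertices other than $o$ into $s$ classes by their depth modulo $s$. Fewer than $s/2$ classes have more than $2n/s$ vertices. By (2), fewer than $s/2$ classes have $\frac12\sum c_v>2L(T)/s$. Let $C$ consist of $o$ and a class of neither kind.

Let every non-leaf vertex copy the label of an independent, uniformly random child. The bottom vertices $w$ of a block then have independent labels with distributions $\mu_w$. Moreover, $T|Y_v$ is the block of $v$ with its top vertex suppressed. By (2), its expected length is $c_v+\frac12\sum_uc_u$, where $u$ runs over the vertices of the block that are neither top nor bottom.

The expected total length is therefore $L(T)+\frac12\sum_{v\in C\setminus\{o\}}c_v$. Some lifting does at least as well. □

For $s=1$, each $Y_v$ consists of the labels of the two children of $v$. Hence there is a map $z\colon V(T)\to\Gamma$ fixing the leaves such that

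$$\sum_{uv\in E(T)}d_{z(u)z(v)}\le3L(T). \tag{3}$$

**Proposition 3.** *Let $d$ be a metric, let $r\ge1$ and $\sigma\ge3$ be integers, and let $T$ be a cubic tree with $n\le\sigma^r$ leaves. Then some cubic tree $T'$ on the same taxa satisfies $\Delta(T')\le12r\sigma$ and $L(T')\le r(1+1/\sigma)L(T)$.*

*Proof.* We use induction on $r$. If $n\le\sigma$, take $T'=T$. Otherwise $r\ge2$, and we apply Proposition 2 with $s=3\sigma$. Then $|C|\le1+\frac23\sigma^{r-1}\le\sigma^{r-1}$.

Let $X_v\subseteq Y_v$ be the set of leaves of $T$ lying in the block of $v$. The nonempty sets $X_v$ partition the taxa. Choose one representative from each, and let $Z$ be the set of representatives. By Proposition 1, $L(T|Z)\le L(T)$. By induction, there is a tree on $Z$ of diameter at most $12(r-1)\sigma$ and length at most $(r-1)(1+1/\sigma)L(T)$.

Glue each $T|X_v$ to this tree at its representative. The length increases by at most $\sum_vL(T|Y_v)\le(1+1/\sigma)L(T)$. Each $T|X_v$ has diameter at most $2s$, so the diameter increases by at most $4s=12\sigma$. □

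**Proposition 4.** *For $0<\zeta\le1/2$ and $\Delta\ge\log(1/\zeta)$, there is a polynomial $p$ of degree $O(\sqrt{\Delta\log(1/\zeta)})$ with $p(x)\ge2^{-x}$ on $[0,\infty)$ and $p(x)\le2^{-x}+6\zeta$ on $[0,\Delta]$.*

*Proof.* By (A), choose $g$ within $\zeta$ of $2^{-x/2}$ on $[0,\Delta]$, and set $p=g^2+3\zeta$. On $[0,\Delta]$ we have $|g(x)^2-2^{-x}|\le3\zeta$. For $x>\Delta$ we have $p(x)\ge3\zeta\ge2^{-x}$. □

We now prove Theorem 1. Apply Proposition 4 with $\zeta=1/(6n^3)$ and $\Delta=12r\sigma\ge12\log n$. Let $T'$ be obtained by applying Proposition 3 to an optimal solution to the BMEP. If $T$ minimizes $F_p$, then

$$L(T)\le F_p(T)\le F_p(T')\le L(T')+6\zeta n^2\max_{i,j}d_{ij}\le\Big(r+\frac r\sigma+\frac1n\Big)\mathrm{OPT}(d).\qquad\square$$

## 4 | ON THE FAILURE OF LOW-DEGREE SURROGATES

In this section, we prove the matching lower bound. A *relabeling* of a tree permutes the taxa among its leaves and keeps its topology.

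**Theorem 2.** *For every integer $r\ge1$ and every $\varepsilon\in(0,1)$, there is a constant $c>0$ such that, for all sufficiently large $n$, some integer metric $d$ on $n$ taxa has the following property. Let $p$ be any nonconstant polynomial of degree at most $c\,n^{1/(2r)}/\sqrt{\log n}$. Then every cubic tree $T$ that minimizes $F_{p,d}$ among its own relabelings satisfies*

$$L_d(T)\ge(r+1-\varepsilon)\,\mathrm{OPT}(d).$$

*In particular, this holds for every optimal solution to the $p$-BMEP.*

The metric is a long line whose points are replaced by short lines, perturbed by bounded noise. The long line makes trees of small diameter expensive. In a tree of large diameter, a low-degree polynomial lets the noise on distant pairs decide how each short line is arranged. We show that this is too unlikely to produce any of the few trees of small length.

We start with four deterministic propositions.

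**Proposition 5.** *Let $H$ be a connected graph on $\{1,\dots,m\}$ of diameter at most $\lambda$. For every integer $r\ge0$,*

$$\sum_{uv\in E(H)}|u-v|\ge(r+1)\big(m-1-(2\lambda+1)^r\big).$$

*Proof.* A *gap* is a pair of consecutive integers, and an edge $uv$ crosses $|u-v|$ gaps. Given an interval $[x,y]$, call a vertex *inner* if it lies strictly between $x$ and $y$. Call an edge *inner* if it has an inner endpoint. It suffices to show that at most $(2\lambda+1)^r$ gaps of any interval are crossed by at most $r$ inner edges.

For $r=0$, two such gaps would disconnect the vertices between them from the rest of $H$.

Let $r\ge1$. From each inner vertex, follow a shortest path towards $x$ and stop at the first vertex that is not inner. Call the starting vertex *left* or *right* according to the side on which this path ends. Declare $x$ left and $y$ right, with trivial paths. Then some $v$ is left while $v+1$ is right.

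The paths of $v$ and $v+1$ together cross every gap of $[x,y]$, except possibly $\{v,v+1\}$. Their inner vertices divide $[x,y]$ into $[v,v+1]$ and at most $2\lambda$ other intervals. Their edges are inner for $[x,y]$, but not for any of these smaller intervals. By induction, the number of gaps in question is at most $1+2\lambda(2\lambda+1)^{r-1}\le(2\lambda+1)^r$. □

**Proposition 6.** *Let $x\colon\Gamma\to\{1,\dots,m\}$ be surjective, with $m\ge2$, and let $d_{ij}=|x_i-x_j|$. For every cubic tree $T$ and all integers $r\ge0$ and $s\ge1$,*

$$\Big(1+\frac2s\Big)L_d(T)\ge(r+1)\Big(m-1-\big(2^{s+2}\Delta(T)+1\big)^r\Big).$$

*Proof.* Apply Proposition 2. For each $v\in C$, join the points of $x(Y_v)$ by a path in increasing order. This path has at most $2^s$ edges. Its weight is the largest distance within $Y_v$, which is at most $L(T|Y_v)$ by Proposition 1.

Each label $z(v)$ with $v\in C\setminus\{o\}$ belongs both to $Y_v$ and to the set of the block above. Hence every point is joined to $x_{z(o)}$ through at most $\Delta(T)$ of these paths. Their union is a connected graph of diameter at most $2^{s+1}\Delta(T)$, and Proposition 5 applies. □

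The next proposition shows that a light tree on the line cannot have a constant fraction of its vertices at one depth and with distinct labels.

**Proposition 7.** *For every integer $B\ge1$, there is a number $m_0(B)$ with the following property. Let $H$ be a tree of maximum degree at most 3. Let $X$ be a set of $m\ge m_0(B)$ vertices at the same distance from a vertex $v$, and let $z\colon V(H)\to\mathbb Z$ be injective on $X$. Then*

$$|V(H)|>Bm\qquad\text{or}\qquad\sum_{uu'\in E(H)}|z(u)-z(u')|>Bm.$$

*Proof.* Suppose that both inequalities fail, and call $|z(u)-z(u')|$ the weight of $uu'$. Root $H$ at $v$, keep only $X$ and its ancestors, and measure heights upwards from $X$. The number of vertices at height $t$ is nonincreasing in $t$, so it is at most $Bm/t$ for $t\ge1$.

Given $t\ge0$, set $\rho=4B2^t$ and $t'=4B(2\rho+1)$. Suppose that the root has height at least $t'$. We claim that the edges between heights $t$ and $t'$ have total weight at least $m/2$.

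Call $x\in X$ *remote* if its label differs by more than $\rho$ from that of its ancestor at height $t$. At most $Bm/\rho$ subtrees rooted at height $t$ have weight above $\rho$. Each contains at most $2^t$ elements of $X$. Thus at most $m/4$ elements are remote.

For a vertex $y$ at height $t'$, let $w_y$ be the weight of the edges below $y$ and above height $t$. The labels of the descendants of $y$ at height $t$ lie in an interval of length $w_y$. Since $z$ is injective on $X$, at most $w_y+2\rho+1$ non-remote elements descend from $y$. Therefore

$$\frac{3m}4\le\sum_yw_y+(2\rho+1)\frac{Bm}{t'}=\sum_yw_y+\frac m4,$$

which proves the claim.

The root has height at least $\log(m/3)$. For $m$ large in terms of $B$, we can thus iterate $t\mapsto t'$ from $t=0$ a total of $2B+1$ times. The resulting edge-sets are disjoint and have total weight above $Bm$, a contradiction. □

The following proposition explains why large diameter and low degree conflict.

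**Proposition 8.** *Let $g$ be a nonzero polynomial of degree at most $q$, where $q\ge1$. Let $E>w\ge0$ and $G=\max_{[0,E]}|g|$. In a cubic tree with $n$ leaves, consider a path of length at least $E-w$ from a vertex $v$ to a leaf. Then at least*

$$\frac E{4q^2}-w-\log n-2$$

*leaves $y$ are reached from $v$ through the first edge of this path and satisfy $|g|\ge G/2$ throughout $[\tau_{vy},\tau_{vy}+w]$.*

*Proof.* By (B), $|g|\ge G/2$ on an interval $[\alpha,\alpha']\subseteq[0,E]$ of length $E/(4q^2)$. Take an integer $t$ with $\alpha<t\le\alpha'-w-1-\log n$. The vertex of the path at distance $t$ from $v$ is internal to the path. Its third branch is a binary tree with at most $n$ leaves, so it contains a leaf $y$ with $t+1\le\tau_{vy}\le t+1+\log n$. Distinct values of $t$ give distinct leaves. □

We now construct the instance. Given $r$ and $\varepsilon$, choose the following constants in order:

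- $K=\lceil6(r+1)/\varepsilon\rceil$ and $A=(r+1)(K+3)$;
- $\beta>0$ such that $(55\beta)^{3/10}=1/(262A)$;
- a positive integer $\ell\ge m_0(\lceil45A/\beta\rceil)/\beta$, and $h=45A\ell$;
- $\delta\in(0,1)$ such that $(2^{K+2}\delta n^{1/r}+1)^r+1\le n/(Kh)$ for all large $n$.

Set $c=\sqrt\delta/4$ and $q=\lfloor c\,n^{1/(2r)}/\sqrt{\log n}\rfloor$. The *column* of taxon $i$ is $x_i=\lceil i/h\rceil$. Define

$$d^0_{ij}=\begin{cases}|i-j|&\text{if }x_i=x_j,\\ Kh\,|x_i-x_j|&\text{otherwise,}\end{cases}\qquad\qquad d_{ij}=d^0_{ij}+\xi_{ij}\quad(i\ne j),$$

where the variables $\xi_{ij}=\xi_{ji}$ are independent and uniform on $\{1,2\}$. Both $d^0$ and $\xi$ are metrics, so $d$ is always a metric. Its entries are $O(n)$, and $d^0_{ij}\ge|i-j|$. By Proposition 1,

$$\mathrm{OPT}(d)\le(K+3)n. \tag{4}$$

Call a cubic tree $T$ a *candidate* if $L_{d^0}(T)\le An$ and $\Delta(T)>\delta n^{1/r}$. This notion depends neither on $\xi$ nor on $p$.

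**Proposition 9.** *There are at most $(131A)^n$ candidates. Every other cubic tree $T$ satisfies $L_d(T)\ge(r+1-\varepsilon)\mathrm{OPT}(d)$.*

*Proof.* If $L_{d^0}(T)>An$, the inequality follows from (4). If $\Delta(T)\le\delta n^{1/r}$, use $d_{ij}\ge Kh|x_i-x_j|$ and Proposition 6 with $s=K$. This gives

$$\frac{L_d(T)}{\mathrm{OPT}(d)}\ge\frac{(r+1)(K-1)K}{(K+2)(K+3)}\ge(r+1)\Big(1-\frac6K\Big)\ge r+1-\varepsilon.$$

Now let $T$ be a candidate. Embed it in the plane and list its leaves in circular order, starting from taxon 1. Walking around $T$ uses each edge twice. By (3), the absolute differences between consecutive taxa in the list thus sum to at most $6An$. There are at most $2^n\binom{6An}{n}\le(12eA)^n$ such lists. There are at most $4^n$ plane cubic trees rooted at a leaf, and $48e<131$. □

Fix a candidate $T$, and a map $z$ satisfying (3) for $d^0$. Partition $V(T)$ into subtrees, called *pieces*, each with between $\ell$ and $3\ell$ vertices. To do so, root $T$ at a leaf and repeatedly remove a minimal rooted subtree with at least $\ell$ vertices. Merge any remainder with an adjacent piece.

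The *weight* of a piece is the sum of $d^0_{z(u)z(v)}$ over its edges. A piece is *regular* if it contains at least $\ell/10$ taxa and has weight at most $45A\ell$.

There are at most $2n/\ell$ pieces, so those with too few taxa contain at most $n/5$ taxa in total. At most $n/(15\ell)$ pieces have too large a weight, and they also contain at most $n/5$ taxa. Hence

$$\text{the regular pieces contain at least }3n/5\text{ taxa.} \tag{5}$$

Since $Kh>45A\ell$, the taxa of a regular piece all lie in one column.

For a regular piece $P$, let $E_P$ be the largest path-length from a taxon of $P$ to a leaf of $T$. Then $\Delta(T)/2\le E_P\le\Delta(T)$. For a nonconstant polynomial $p$, set $G_P=\max_{[0,E_P]}|p'|>0$. We say that $P$ is *$p$-stable* if no permutation of its taxa among its leaves decreases $F_{p,d}(T)$ by more than $G_P$.

**Proposition 10.** *Let $n$ be large in terms of $r$ and $\varepsilon$. Fix a candidate $T$, a regular piece $P$ with $k$ taxa, and a nonconstant polynomial $p$ of degree at most $q$. Then $P$ is $p$-stable with probability at most $(55\beta)^k$.*

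*Proof.* Write $G=G_P$. Let $X$ be the set of taxa of $P$, and let $Q$ be the set of leaf positions they occupy. For a bijection $\pi\colon Q\to X$, let $F(\pi)$ be the objective value of the corresponding relabeling. Its part due to the noise between $X$ and the other taxa is

$$N(\pi)=2\sum_{u\in Q}\sum_{y\notin X}\xi_{\pi(u)y}\,p(\tau_{uy}).$$

We first bound the variation of $F-N$, which has three kinds of terms.

- The terms $d^0_{\pi(u)y}p(\tau_{uy})$ with $y$ in another column do not depend on $\pi$.
- For each of the at most $h$ taxa $y\notin X$ in the column of $X$, the sum $\sum_ud^0_{\pi(u)y}$ does not depend on $\pi$ and is at most $3\ell h$. The values $p(\tau_{uy})$, $u\in Q$, differ by at most $3\ell G$.
- The sum of the distances $d$ within $X$ does not depend on $\pi$ and is at most $9\ell^2(h+2)$. The corresponding values of $p$ also differ by at most $3\ell G$.

Thus $F-N$ varies by at most $C_1G$, where $C_1$ depends only on $\ell$ and $h$. If $P$ is $p$-stable, the actual labeling $\pi_0$ therefore satisfies

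$$N(\pi_0)\le\min_\pi N(\pi)+(C_1+1)G. \tag{6}$$

Choose a leaf of $T$ at distance $E_P$ from a taxon of $P$, and let $v$ be the vertex of $P$ nearest to it. Apply Proposition 8 to the path from $v$ to this leaf, with $g=p'$, $E=E_P$, and $w=3\ell$. Since $E_P/(4q^2)\ge2\log n$, we obtain $W\ge\log n-3\ell-2$ leaves, which we call *witnesses*. They lie outside $P$, and their paths to $Q$ pass through $v$.

Call $\tau_{uv}$ the *depth* of $u\in Q$. If $u,u'\in Q$ have different depths and $y$ is a witness, the mean value theorem gives

$$|p(\tau_{uy})-p(\tau_{u'y})|\ge G/2. \tag{7}$$

The *pattern* of $\pi$ is the map that assigns to each taxon of $X$ the depth of its position. Let $\mathcal S$ be the event that $|N(\pi)-N(\pi')|>(C_1+1)G$ whenever $\pi$ and $\pi'$ have different patterns.

For such a pair, some taxon $x$ has different depths under $\pi$ and $\pi'$. By (7), for each witness $y$, the coefficient of $\xi_{xy}$ in $N(\pi)-N(\pi')$ has absolute value at least $G/2$. Condition on all other variables and apply (D). A union bound over the pairs yields

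$$\Pr(\mathcal S\text{ fails})\le((3\ell)!)^2\,(4C_1+6)\,W^{-1/2}\le\frac1{(3\ell)!}$$

for large $n$.

Let $M\le(3\ell)!$ be the number of patterns. On $\mathcal S$, all minimizers of $N$ have the same pattern, which we call *winning*. The rows $(\xi_{xy})_{y\notin X}$, for $x\in X$, are independent and identically distributed. Permuting them preserves $\mathcal S$ and acts transitively on the patterns. Hence the probability that $\mathcal S$ holds and a given pattern wins is at most $1/M$. On $\mathcal S$, inequality (6) forces the pattern of $\pi_0$ to win. Thus $P$ is $p$-stable with probability at most $2/M$.

Finally, apply Proposition 7 to $P$ and $z$, using $d^0_{ij}\ge|i-j|$. By the choice of $\ell$, fewer than $\beta\ell$ positions of $Q$ have any given depth. If $k_t$ positions have depth $t$, then

$$M=\frac{k!}{\prod_tk_t!}\ge\Big(\frac k{e\beta\ell}\Big)^k\ge(10e\beta)^{-k}.$$

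Since $2(10e\beta)^k\le(55\beta)^k$, the statement follows. □

We now complete the proof of Theorem 2. Fix a candidate $T$ and a nonconstant polynomial $p$ of degree at most $q$. The stability of a piece is determined by the variables $\xi_{xy}$ with $x$ in that piece. Each variable thus concerns at most two pieces. By (E), (5), and Proposition 10,

$$\Pr(\text{all regular pieces of }T\text{ are }p\text{-stable})\le(55\beta)^{3n/10}=(262A)^{-n}. \tag{8}$$

It remains to handle all polynomials at once. Adding a constant to $p$, or scaling it by a positive number, does not change its minimizers. So, for the candidate $T$, we may assume that $p(0)=0$ and $\max_{[0,\Delta(T)]}|p'|=1$. These polynomials form the unit sphere of a normed space of dimension $q$. By (B), each of them has $G_P\ge e^{-2q}$ for every regular piece $P$.

Set $\theta=e^{-2q}n^{-5}$. The sphere has a $\theta$-net of size at most $(3/\theta)^q$. This is $2^{o(n)}$, because $q^2\le n/\log n$. If $\tilde p$ is a net point within $\theta$ of $p$, then $|F_p-F_{\tilde p}|=O(n^4\theta)\le e^{-2q}/2$ on all relabelings of $T$. Consequently, if $T$ minimizes $F_p$ among its relabelings, all its regular pieces are $\tilde p$-stable.

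By (8) and Proposition 9, the probability that this happens for some candidate and some polynomial is at most

$$(131A)^n\cdot2^{o(n)}\cdot(262A)^{-n}=2^{-n+o(n)}<1.$$

Fix an outcome $\xi$ for which it does not happen. Then no tree $T$ as in Theorem 2 is a candidate, and Proposition 9 gives the required inequality. □

**Corollary 1.** *Equation (1) holds. Moreover, $R_n(q)\to\infty$ whenever $q=n^{o(1)}$.*

*Proof.* Let $r=\lceil1/(2a)\rceil$. Since $a>1/(2r)$, Theorem 1 with $\sigma=\lceil n^{1/r}\rceil$ gives $R_n(n^a)\le r+o(1)$. If $r=1$, the lower bound is trivial. Otherwise $a<1/(2(r-1))$, and Theorem 2 applies with $r-1$ in place of $r$. Constant polynomials do no better, since they make every tree optimal. For $q=n^{o(1)}$, Theorem 2 applies with every fixed $r$. □

## 5 | ON THE DEGREE NEEDED TO RECOVER A TREE

We next ask whether a surrogate returns the correct tree when the data contain no error.

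**Theorem 3.** *Let $n$ be sufficiently large, and let $\Delta$ be an integer with $20\log n\le\Delta<n$. Let $\mathcal T$ be the set of cubic trees on $\Gamma$ of diameter at most $\Delta$.*

*(i) For each fixed $b\ge0$, there is a polynomial $p$ of degree $O(\sqrt{\Delta\log n})$ with the following property. If $d$ is the path metric of a tree $T\in\mathcal T$ with edge lengths in $[1,n^b]$, then $T$ is the unique optimal solution to the $p$-BMEP.*

*(ii) If $p$ is nonconstant and every $T\in\mathcal T$ is optimal for the $p$-BMEP with input $d=\tau^T$, then $p$ has degree $\Omega(\sqrt{\Delta\log n})$.*

We first prove (i). Write $d=\sum_ew_ed^e$, where $w_e$ is the length of edge $e$, and $d^e_{ij}$ is 1 if $e$ separates $i$ from $j$ in $T$ and 0 otherwise. Rooting at $e$ in (2) gives $L_{d^e}(T)=1$. Proposition 1 gives $L_{d^e}(T')\ge1$ for every cubic tree $T'$.

If $T'\ne T$, the two trees differ on some set of four taxa. Let $e$ be an edge of $T$ that splits these taxa into two pairs. Restricting $T'$ to them gives $L_{d^e}(T')\ge3/2$. Hence $L_d(T')\ge L_d(T)+1/2$.

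Apply Proposition 4 with $\zeta=n^{-3-b}/24$, on an interval of length $\max\{\Delta,\log(1/\zeta)\}$. Then $F_p(T)\le L(T)+1/4<L(T')\le F_p(T')$, which proves (i).

For (ii), set $a=\lceil\log n\rceil$ and $g(t)=p(t)-p(t+1)$. We show that recovery forces $g$ to decay.

**Proposition 11.** *Under the hypothesis of (ii), there is an absolute constant $C_0\ge1$ such that, with $M=\min\{\Delta-1,\lfloor n/(8C_0)\rfloor\}$ and $G=\max\{|g(2)|,\dots,|g(3a+1)|\}$,*

$$|g(t)|\le G/\sqrt n\qquad\text{for all integers }t\in[6a,M].$$

*Proof.* Let $u$ be an integer with $3a\le u\le\min\{\Delta-3,n/8\}$. We build two trees in which most leaves are at distance $u$ from a vertex $v_0$.

Take a path $v_0,v_1,\dots,v_{u-1}$. Attach a side leaf to each $v_t$ with $t\ge1$, and one more leaf to $v_{u-1}$. Write $n-4-u$ as a sum of $s\le a$ distinct powers of 2. For each such power $2^k$, replace the side leaf of $v_{u-1-k}$ by a perfect binary tree with $2^k$ leaves. Then replace the side leaves of $v_1,\dots,v_s$ by cherries, that is, by binary trees with two leaves.

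This gives $n-4$ leaves other than $v_0$. At most three of them lie at any given distance $t<u$ from $v_0$. All others, at least $n/2$ in number, lie at distance $u$.

Make $v_0$ the root of a binary tree on the four remaining taxa. In $T_1$ this tree is $((1,2),(3,4))$, and in $T_2$ it is $(1,(2,(3,4)))$. Both $T_1$ and $T_2$ have diameter at most $u+3$, so they belong to $\mathcal T$.

Consider $\frac12(F_p(T_2)-F_p(T_1))$. A leaf outside $\{1,2,3,4\}$ at distance $t$ from $v_0$ contributes

$$\begin{aligned}&(t+2)\,g(t+1)-2(t+2)\,g(t+2)&&\text{if }d=\tau^{T_1},\\&(t+1)\,g(t+1)-2(t+3)\,g(t+2)&&\text{if }d=\tau^{T_2}.\end{aligned}$$

The pairs within $\{1,2,3,4\}$ contribute $O(|g(2)|+|g(3)|)$. By hypothesis, the total is nonnegative in the first case and nonpositive in the second.

Set $y_t=t|g(t)|$ and $S_t=y_2+\dots+y_t$. Apart from the leaves at distance $u$, the contributions total at most $C_0S_{u+1}$ in absolute value, for an absolute constant $C_0\ge1$. The first case bounds $g(u+2)$ from above, and the second bounds it from below. Together they give

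$$|g(u+2)|\le\frac12|g(u+1)|+\frac{C_0S_{u+1}}{n(u+2)}.$$

It follows that

$$y_{t+1}\le\frac23y_t+\frac{C_0S_M}n\qquad\text{for }3a+1\le t<M. \tag{9}$$

Summing (9) gives $S_M-S_{3a+1}\le(\frac23+\frac18)S_M$. Hence $S_M\le5S_{3a+1}=O(a^2G)$. Iterating (9) gives, for $6a\le t\le M$,

$$y_t\le\Big(\frac23\Big)^{2a}S_M+\frac{3C_0S_M}n=O\Big(\frac{a^2G}n\Big),$$

and the statement follows for large $n$. □

To conclude, let $q$ be the degree of $p$ and set $N=M-6a$. Then $N\ge a$ and $N=\Omega(\Delta)$. If $q>N$, we are done.

Otherwise $G>0$, since the nonzero polynomial $g$ cannot have $N+1$ roots. Apply (C) on $[6a,M]$, and then (B) at a point of $[2,3a+1]$ where $|g|=G$. We obtain

$$\sqrt n\le\exp\Big(O\big(1+q^2/N\big)+2q\sqrt{6a/N}\Big).$$

Thus $q=\Omega(\sqrt{Na})=\Omega(\sqrt{\Delta\log n})$, which proves Theorem 3. □

## 6 | CONSEQUENCES FOR INEXACT SOLVERS AND LARGER VERTEX DEGREES

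The preceding arguments also apply to two related questions.

**On surrogates solved within a tolerance.**
Fix $\eta\in(0,1]$. Call $T$ *$\eta$-optimal* if $F_p(T)\le F_p(T^*)+\eta F_{|p|}(T^*)$ for some minimizer $T^*$ of $F_p$. When $p$ has constant sign, this is the usual relative optimality gap. If the ratio is taken over all $\eta$-optimal trees, its order of growth can be determined for much smaller degrees.

**Theorem 4.** *For fixed $\eta\in(0,1]$ and $\log^2n\le q\le n$, the best worst-case ratio of $\eta$-optimal trees on metrics, among polynomials of degree at most $q$, is $\Theta(\log n/\log q)$.*

*Proof.* For the upper bound, use Theorem 1 with $\sigma=\lfloor q\rfloor$ and $r=\lceil\log n/\log\sigma\rceil$. The degree is $O(q/\sqrt{\log q})\le q$. Since $p(x)\ge2^{-x}$, the tolerance costs only a factor $1+\eta$.

For the lower bound, take $d_{ij}=|i-j|$, so that $\mathrm{OPT}(d)=n-1$. Let $T^*$ minimize $F_p$. If $\Delta(T^*)\le q^2\log^3n$, apply Proposition 6 with $s=1$ and the largest $r$ such that $(8\Delta(T^*)+1)^r\le n/2$. This gives $L(T^*)=\Omega(n\log n/\log q)$.

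Otherwise, set $W=(\log^3n)/10$. Fix a taxon $i$, and let $G$ be the largest value of $|p(\tau_{ij})|$ over $j\ne i$ in $T^*$. At least $W$ taxa $j$ have $|p(\tau_{ij})|\ge G/2$. This is trivial if $G=0$, and otherwise follows from Proposition 8 with $w=0$, applied to a longest path from $i$. At most $W/2$ taxa $j\ne i$ have $d_{ij}\le W/4$. Therefore

$$\sum_j|p(\tau_{ij})|\le3\sum_{j:\,d_{ij}>W/4}|p(\tau_{ij})|\le\frac{12}W\sum_jd_{ij}|p(\tau_{ij})|.$$

Divide $\Gamma$ into intervals with between $k$ and $2k$ taxa, where $k=\lceil\log^2n\rceil$. Permute each interval independently and uniformly at random. The distance between the taxa at any two leaves changes by at most $4k$. So $F_p$ changes by at most $(48k/W)F_{|p|}(T^*)$, and every resulting tree is $\eta$-optimal for large $n$.

The expected distance between the taxa at any two leaves is at least $k/4$. By Kraft's equality, some resulting tree has length at least $kn/8$. □

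**On trees with larger internal degrees.**
The length extends to trees with arbitrary internal degrees at least 3. Each unordered pair $\{i,j\}$ receives the weight $\prod_v(\deg v-1)^{-1}$, taken over the internal vertices of its path [19]. In the following range, larger degrees improve the worst-case trade-off between diameter and length by at most a constant factor.

**Theorem 5.** *Let $n$ be sufficiently large and $\log^2n\le\Delta\le n$. Every metric $d$ admits a cubic tree of diameter at most $\Delta$ and length $O(\log n/\log\Delta)\cdot\mathrm{OPT}(d)$. For $d_{ij}=|i-j|$, every tree of diameter at most $\Delta$ has length $\Omega(\log n/\log\Delta)\cdot\mathrm{OPT}(d)$, whatever its internal degrees.*

*Proof.* The first statement is Proposition 3 with $\sigma=\lfloor\Delta/(12\log n)\rfloor$ and $r=\lceil\log n/\log\sigma\rceil$.

For the second, root the tree at a leaf. Label each leaf by itself, and let each internal vertex copy the label of an independent, uniformly random child. Define $\mu$ and $\bar d$ as before. If $v$ has children $v_1,\dots,v_k$, the edges to them have expected total weight $\frac2k\sum_{s<t}\bar d(v_s,v_t)$. This is twice the contribution of the pairs with lowest common ancestor $v$. The expected weight of the root edge equals the contribution of the pairs containing the root.

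Some labeling therefore maps the tree onto a connected graph on $\Gamma$ of diameter at most $\Delta$, whose weight is at most twice the length of the tree. Apply Proposition 5 with the largest $r$ such that $(2\Delta+1)^r\le n/2$. □

**On the limits of these results.**
The obstruction comes from the use of polynomials, and not from the removal of small coefficients. Indeed, the last step in the proof of Theorem 1 shows that the truncated weight $\max\{2^{-\tau},n^{-3}\}$ has ratio at most $1+1/n$ on metrics.

Theorem 2 is asymptotic, and the constants supplied by Proposition 7 are far too large to give information at practical values of $n$. Two questions remain open. The first is the position of each step of (1) within its logarithmic window. The second is the growth of $R_n(q)$ for $q=n^{o(1)}$: Corollary 1 shows that it is unbounded, but we prove the lower bound $\Omega(\log n/\log q)$ only with a positive tolerance and for $q\ge\log^2n$.
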